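# Tight Limits of Follow-the-Regularized-Leader for Best-of-Both-Worlds Bandits with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Schlisselberg, Lancewicki, Auer and Mansour (2025) obtained near-optimal regret for delayed bandits under both stochastic and adversarial losses, by testing the data and switching between two algorithms. They asked whether the simpler Follow-the-Regularized-Leader (FTRL) approach can do the same. We prove that it cannot, for any sequence of regularizers that is symmetric in the arms and does not depend on the losses.

Let $K$ be the number of arms, $T$ the horizon and $d$ a large fixed delay. If such an algorithm matches their stochastic bound, then an oblivious adversary forces it to have linear regret. If instead it has optimal adversarial regret at all large horizons, then it pays $\Omega(d\log K/\Delta)$ on a stochastic instance with gaps $\Delta$, where the optimal delay term is $d\Delta$.

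Both results follow from one trade-off between the two regimes, which is tight up to constants. We also improve the best known delay term of FTRL on these instances from $dK/(\Delta\log K)$ to the matching $d\log K/\Delta$.

## 1 Introduction

The cost of late feedback in a multi-armed bandit depends on how the losses are generated. Suppose that every observation arrives after $d$ rounds. For adversarial losses the minimax regret is of order $\sqrt{KT}+\sqrt{dT\log K}$ (Cesa-Bianchi et al., 2019; Zimmert and Seldin, 2020). For stochastic losses the delay adds only a term of order $d\Delta_{avg}$, where $\Delta_{avg}$ is the average sub-optimality gap.

Two designs aim at both guarantees at once. Masoudian et al. (2022, 2024) run FTRL with a mixture of Tsallis and Shannon entropies. Their stochastic bound contains the term $\sum_i d/(\Delta_i\log K)$, which grows as the gaps shrink. Schlisselberg et al. (2025) run successive elimination and abandon it when a test fails. They reach the optimal term $d\Delta_{avg}$, and leave open whether the first design can also reach it.

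> ***Would a better choice of regularizers and learning rates make FTRL optimal in both regimes?***

**Table 1.** Delay term in the stochastic regret when all gaps equal $\Delta$, for small $\Delta$ and large $d$. The last four rows concern algorithms with optimal or near-optimal adversarial regret.

| Algorithm | Source | Delay term |
|---|---|---|
| Any | Lancewicki et al. (2021) | $\Omega(d\Delta)$ |
| Test and switch | Schlisselberg et al. (2025) | $O(d\Delta)$ |
| FTRL | Masoudian et al. (2022, 2024) | $O(dK/(\Delta\log K))$ |
| FTRL | **Theorem 6.2** | $O(d\log K/\Delta)$ |
| Every anytime scheduled FTRL | **Corollary 5.5** | $\Omega(d\log K/\Delta)$ |

**Our contributions.** The answer is negative for *scheduled* FTRL, whose regularizers are symmetric in the arms and fixed before the game. They may change arbitrarily from round to round, and may be tuned with knowledge of $K$, $d$, $T$ and $\Delta$. The class includes both algorithms of Masoudian et al.

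- **A tight trade-off.** Worst-case stochastic regret $R$ forces adversarial regret $\Omega(\min\{T,\ dT\log K/R\})$ (Corollary 5.4). EXP3 attains this curve (Proposition 6.1).
- **A tight delay term.** Among anytime scheduled algorithms with optimal adversarial regret, the best stochastic delay term is $\Theta(d\log K/\Delta)$ (Corollary 5.5 and Theorem 6.2).

For example, take $K=2$ and $d=T^{4/5}$. Testing and switching gives stochastic regret $O(T^{4/5})$ together with adversarial regret $\widetilde O(T^{9/10})$. For scheduled FTRL, the first guarantee forces adversarial regret $\Omega(T)$, and the second forces stochastic regret $\widetilde\Omega(T^{9/10})$.

The bounds have universal constants when the delay is large. For separable regularizers this means $d\ge \mathrm{poly}(K)\sqrt T$. Up to powers of $K$ and $\log T$, that is the whole range in which delay affects the worst-case stochastic regret. If the regularizer is that of Tsallis-INF plus any convex term, the bounds also hold for small delays, with constants depending on $K$.

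### 1.1 Additional related work

**Lower bounds with delays.** The usual adversarial construction repeats independent random losses over blocks of $d$ rounds (Weinberger and Ordentlich, 2002; Cesa-Bianchi et al., 2019). It applies to every algorithm, so it cannot give more than $\sqrt{dT\log K}$. We keep the blocks and add a restoring force tailored to the algorithm.

**Limits of FTRL.** With full information and no delay, Gofer and Mansour (2016) and Guzmán et al. (2021) bound the regret of FTRL from below on individual sequences. Mourtada and Gaïffas (2019) show that anytime Hedge has stochastic regret $\Theta(\log K/\Delta)$. Our rate is theirs multiplied by the block length. Epasto et al. (2020) prove a related static trade-off between the accuracy and smoothness of soft-max functions.

**Learners that follow the leader.** Braverman et al. (2018) exploit *mean-based* learners, which rarely play arms far behind the leader. Durmann and Kleber (2026) prove a lower bound for such learners under bandit feedback. We derive a property of this kind from a stochastic regret bound alone.

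## 2 Settings

There are $K\ge2$ arms and a fixed delay $d\ge1$. In round $t$ the agent draws $a_t\sim p_t$ and suffers $\ell_t(a_t)\in[0,1]$. It observes this loss at the end of round $t+d$. This is the model of Schlisselberg et al. (2025) with $\sigma_{max}=d$ and $D=dT$. The regret is
$$\mathbb E\sum_{t=1}^T\ell_t(a_t)-\min_i\mathbb E\sum_{t=1}^T\ell_t(i).$$

Let $\mathcal R_{adv}(T)$ be its supremum over fixed loss sequences. Let $\mathcal I_\Delta$ be the stochastic instance in which one arm always has loss $0$ and the others have independent Bernoulli$(\Delta)$ losses. We write $\mathcal R_{sto}(T,\Delta)$ for the regret on $\mathcal I_\Delta$. It is nondecreasing in $T$ and at most $\mathcal R_{adv}(T)$.

**Definition 2.1.** A *scheduled FTRL* algorithm plays $p_t=f_t(\hat L_t)$, where
$$f_t(x)=\arg\min_{p}\{\langle p,x\rangle+F_t(p)\},\qquad \hat L_t=\sum_{s<t-d}\hat\ell_s,\qquad \hat\ell_s(i)=\frac{\ell_s(i)\mathbb 1[a_s=i]}{\max\{p_s(i),\lambda_s\}}.$$
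The minimum is over the simplex, and $0/0=0$. Each $F_t$ is proper, lower semicontinuous, strictly convex and invariant under permutations of the arms. The sequences $F_t$ and $\lambda_t\in[0,\infty]$ are deterministic, and $\lambda_t\le 1/(4K)$ for all $t>t_0$. The regularizers are *separable* if $F_t(p)=\sum_i\psi_t(p_i)$, with $\psi_t$ convex and finite on $(0,1)$.

Plain importance weighting, as in Masoudian et al. (2022), has $\lambda_t=0$ and $t_0=0$. Positive $\lambda_t$ gives implicit exploration, and $\lambda_t=\infty$ skips a round. Under a fixed delay these cover Masoudian et al. (2024), with $t_0=O(dK^{2/3}\log K)$.

**Additional notation.** Logarithms are natural, $u$ is the uniform distribution, and $p(S)=\sum_{i\in S}p_i$. For $x\in\mathbb R^K$, let $\bar x$ be its average coordinate and let $G(x)=\bar x-\min_ix_i$. We use three standard facts.

- **(F1)** The map $f_t$ commutes with permutations and ignores a constant added to all coordinates. In particular $f_t(0)=u$.
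- **(F2)** The potential $\Phi_t(x)=\min_p\{\langle p,x\rangle+F_t(p)\}$ is concave and $1$-Lipschitz in $\ell_\infty$, with supergradient $f_t(x)$. Hence $\langle f_t(x)-f_t(y),x-y\rangle\le0$.
- **(F3)** If $x_i\le x_j$, then $f_t(x)_i\ge f_t(x)_j$. This follows from (F1) and (F2) by swapping the two coordinates.

## 3 Construction

The adversary gives random losses to the arms that the agent is likely to play, and no loss to the others. Being oblivious, it never sees $\hat L_t$ and must predict it. Sparing the unlikely arms keeps the importance weights bounded, so $\hat L_t$ stays close to the true cumulative loss.

A small prediction error could still matter where $f_t$ is very steep. The adversary therefore keeps the cumulative loss on a shifted grid that avoids such places.

Fix $T\ge2t_0$, a gap $\Delta$ and an integer $1\le N\le T/(64d)$. Set
$$n=\lceil d/16\rceil,\qquad H=n/2,\qquad m=8K^{3/2}\sqrt{Nn}.$$
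For $U\in[0,H]^K$, let $\mathcal X_U=U+H\{0,\dots,N\}^K$. A round $t\in(T/2,T]$ is called

- *sharp* if, on $\mathcal I_\Delta$, the agent plays a sub-optimal arm in round $t$ with probability at most $1/16$;
- *stable* if $\|f_t(y)-f_t(x)\|_\infty\le 1/(16K)$ whenever $x\in\mathcal X_U$ and $\|y-x\|_\infty\le m$.

**Lemma 3.1.** *Suppose that $\mathcal R_{sto}(T,\Delta)\le\Delta T/64$, and that each round in $(T/2,T]$ is stable with probability at least $1/2$ for uniformly random $U$. Then there are a shift $U$ and successive blocks $B_0,\dots,B_N$, each consisting of $n$ sharp and stable rounds, with the following property. Throughout $B_b$, the agent has all feedback from earlier blocks and none from $B_b$.*

**Proof.** A round that is not sharp costs more than $\Delta/16$ on $\mathcal I_\Delta$. So at least $T/4$ rounds are sharp, and for some $U$ at least $T/8$ of them are also stable. Call these rounds usable.

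Cut $(T/2,T]$ into at most $T/d$ intervals of length $d$, the last possibly shorter. The intervals with fewer than $n$ usable rounds hold fewer than $T/16$ usable rounds in total. Hence at least $T/(16d)$ intervals hold $n$ or more.

Keep every second one of these, which leaves at least $T/(32d)\ge N+1$ intervals, and select $n$ usable rounds from each. Rounds in one block differ by less than $d$. Rounds in different blocks differ by more than $d$. ∎

**Procedure 1 (the loss sequence).** All losses outside the blocks are zero. In $B_0$ set $\ell_t=U/n$, and let $x^1=U$. For $b=1,\dots,N$:

1. For $t\in B_b$, let $P_t=\{i:f_t(x^b)_i\ge1/(2K)\}$.
2. Let $I_b$ be the set of arms that lie in $P_t$ for at least $n/2$ rounds of $B_b$. Put $S_t=P_t\cap I_b$ and $n_{b,i}=|\{t\in B_b:i\in S_t\}|$.
3. Draw independent uniform variables $V_{b,i}\in[0,1]$, and let $\chi_{b,i}=\mathbb 1[V_{b,i}<n_{b,i}/(2n)]$.
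4. For $t\in B_b$, set $\ell_t(i)=\chi_{b,i}H/n_{b,i}$ if $i\in S_t$, and $\ell_t(i)=0$ otherwise.
5. Set $x^{b+1}=x^b+H\chi_b$.

The procedure does not use the agent's random choices. Losses lie in $[0,1]$, because $i\in S_t$ implies $n_{b,i}\ge H$. The vector $x^b\in\mathcal X_U$ is the cumulative loss before $B_b$. Given the earlier blocks,
$$\mathbb E[\ell_t(i)]=\tfrac14\mathbb 1[i\in S_t].\tag{1}$$

Order the arms by increasing $x^b_i$. By (F3), each of $P_t$, $I_b$ and $S_t$ is an initial segment of this order. The analysis tracks the fraction of spared arms and its expected total,
$$\alpha_t=\frac{|S_t^c|}K,\qquad A=\mathbb E\sum_{b=1}^N\sum_{t\in B_b}\alpha_t.$$

## 4 Stochastic analysis

A stochastic guarantee directly constrains $f_t$ only at the states reached on stochastic data. Convexity extends the constraint to every state.

**Lemma 4.1.** *Let $t$ be sharp, let $x\in\mathbb R^K$, and put $z_i=x_i-\min_jx_j$. Then*
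$$\langle f_t(x),z\rangle\le G(x)/8+\Delta T.$$

**Proof.** Choose $j$ with $z_j=0$. Let $Y$ be the value of $\hat L_t$ on the copy of $\mathcal I_\Delta$ whose best arm is $j$. Then $Y\ge0$ and $\mathbb EY_i\le\Delta T$ for all $i$. By symmetry and sharpness, for $i\ne j$,
$$\mathbb Ef_t(Y)_i\le\frac1{16(K-1)}\le\frac1{8K}.$$
Since $f_t(x)=f_t(z)$, fact (F2) gives
$$\langle f_t(x),z\rangle\le\langle f_t(Y),z\rangle+\langle f_t(x),Y\rangle-\langle f_t(Y),Y\rangle .$$
In expectation, the first term is at most $G(x)/8$ and the second at most $\Delta T$. The subtracted term is nonnegative. ∎

## 5 Adversarial analysis

**Theorem 5.1.** *There are constants $c,C>0$ for which the following holds. Consider a scheduled FTRL algorithm and $T\ge\max\{2t_0,\ Cd\log K\}$. Assume one of:*

*(i) the regularizers are separable and $d\ge CK^7\sqrt T$;*

*(ii) $d\ge CT^{1-1/(2K)}$;*

*(iii) each $F_t$ is $\kappa\sqrt t$-strongly convex in $\ell_2$, for some fixed $\kappa>0$.*

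*Then for every $0<\Delta\le c\sqrt{d\log K/T}$,*
$$\mathcal R_{sto}(T,\Delta)\le\frac{\Delta T}{64}\quad\Longrightarrow\quad\mathcal R_{adv}(T)\ge c\min\Big\{T,\ \frac{d\log K}{\Delta}\Big\}.$$
*The constants are universal in cases (i) and (ii). In case (iii) they depend only on $K$ and $\kappa$.*

The premise is weak: it asks the algorithm to beat uniform play by a constant factor on one instance. Case (iii) holds with $\kappa=1/2$ whenever $F_t(p)$ is $-2\sqrt t\sum_i\sqrt{p_i}$ plus a convex function.

The proof has two parts. Sparing arms creates regret, and many arms must be spared.

**Lemma 5.2.** *For the blocks of Lemma 3.1, $\mathcal R_{adv}(T)\ge A/32$.*

**Proof.** *The predicted play.* Fix $b\ge1$ and put $q_t=f_t(x^b)$. We claim that
$$\sum_{t\in B_b}\big(\alpha_t-q_t(S_t^c)\big)\ge\frac14\sum_{t\in B_b}\alpha_t.\tag{2}$$
Every term on the left is nonnegative, since $S_t^c$ consists of the least likely arms. If $P_t\subseteq I_b$, then $S_t=P_t$. In that case the term is at least $\alpha_t/2$, and $\alpha_t\ge|I_b^c|/K$.

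In every other round, $P_t$ contains the first arm outside $I_b$. There are fewer than $n/2$ such rounds, and each has $\alpha_t=|I_b^c|/K$. So rounds of the first kind carry at least half of $\sum_t\alpha_t$, which proves (2).

*The actual play.* Condition on all $V_{b,i}$, which fixes the losses. Let $y^b$ be the value of $\hat L_t$ during $B_b$. Let $\tau$ be the first $b\in\{1,\dots,N\}$ with $\|y^b-x^b\|_\infty>m$, or $\infty$ if there is none.

In $B_0$ the agent plays $u$. In $B_b$ with $1\le b<\tau$, stability gives $p_t(i)\ge1/(4K)\ge\lambda_t$ for every $i\in S_t$. In all these rounds $\hat\ell_t-\ell_t$ is therefore a martingale difference, and its squared Euclidean norm has conditional mean at most $4K^2$. The stopped martingale satisfies
$$\mathbb E\|y^{\tau\wedge N}-x^{\tau\wedge N}\|_2^2\le4K^2Nn.$$
Thus $\Pr[\tau\le N]\le4K^2Nn/m^2=1/(16K)$. Using stability when $\tau>N$,
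$$\mathbb E[p_t(S_t^c)\mid V]\le q_t(S_t^c)+\frac{|S_t^c|}{16K}+\frac{\mathbb 1[S_t^c\neq\emptyset]}{16K}\le q_t(S_t^c)+\frac{\alpha_t}8.\tag{3}$$

*The regret.* Remove the conditioning. For $t\in B_b$, both $p_t$ and $S_t$ are determined by the earlier blocks. In $B_0$ we have $p_t=u$. By (1), (2) and (3),
$$\mathbb E\sum_{t=1}^T\langle p_t-u,\ell_t\rangle=\frac14\,\mathbb E\sum_{b=1}^N\sum_{t\in B_b}\big(\alpha_t-p_t(S_t^c)\big)\ge\frac A{32}.$$
On each loss sequence the best arm does at least as well as $u$, so the left side is at most $\mathcal R_{adv}(T)$. ∎

**Lemma 5.3.** *Let $W=384\max\{n,\Delta T\}$, $w=156W/n$ and $M=\lceil\max\{w,\ w^2/\log K\}\rceil$. If $N\ge2M$, then $A\ge NW/(48M)$.*

**Proof.** Write $G_b=G(x^b)$.

*The arms usually stay close together.* For $t\in B_b$, let
$$r_t=\frac1K\sum_{i\in S_t}(\bar x^b-x_i^b).$$
It is nonnegative because $S_t$ is an initial segment. Let $Q(x)=\frac1K\sum_i(x_i-\bar x)^2$. Expanding $Q(x^b+H\chi_b)$ and using $Q(\chi_b)\le1/4$ gives
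$$\mathbb E[Q(x^{b+1})\mid x^b]\le Q(x^b)-\frac12\sum_{t\in B_b}r_t+\frac{H^2}4.$$
Since $Q(x^1)\le H^2/4$, summing over blocks yields $\mathbb E\sum_tr_t\le Nn^2/4$.

Put $z_i=x_i^b-\min_jx_j^b$. Every arm in $S_t$ has $f_t(x^b)_i\ge1/(2K)$, so Lemma 4.1 gives $\frac1K\sum_{i\in S_t}z_i\le G_b/4+2\Delta T$. As $\bar x^b-x^b_i=G_b-z_i$,
$$r_t\ge(3/4-\alpha_t)G_b-2\Delta T.$$
If $G_b>W$, then either $\alpha_t>1/2$ or $r_t\ge W/8$. Hence $\mathbb 1[G_b>W]\le2\alpha_t+8r_t/W$. Averaging over each block and summing,
$$\sum_{b=1}^N\Pr[G_b>W]\le\frac{2A}n+\frac{2Nn}W\le\frac{2A}n+\frac N{192}.\tag{4}$$

*Without sparing, they would spread out.* Let $\xi_{b,i}=\mathbb 1[V_{b,i}<1/2]$, so that $\xi_{b,i}\ge\chi_{b,i}$. For $1\le b\le N-M$, define
$$\Xi_i=\sum_{b'=b}^{b+M-1}\xi_{b',i},\qquad Z_b=\frac HK\sum_{b'=b}^{b+M-1}\sum_i(\xi_{b',i}-\chi_{b',i})\ge0.$$
Block $b'$ contributes $\frac14\mathbb E\sum_{t\in B_{b'}}\alpha_t$ to $\mathbb EZ_b$, and it appears in at most $M$ of these sums. Thus $\sum_b\mathbb EZ_b\le MA/4$.

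By Markov's inequality, the set $J=\{i:x_i^b\le\bar x^b+G_b\}$ has more than $K/2$ elements. Moreover,
$$\bar x^{b+M}=\bar x^b+H\bar\Xi-Z_b,\qquad \min_ix_i^{b+M}\le\bar x^b+G_b+H\min_{i\in J}\Xi_i.$$
Subtracting gives
$$Z_b\ge H\Big(\bar\Xi-\min_{i\in J}\Xi_i\Big)-G_b-G_{b+M}.$$

The $\Xi_i$ are independent Binomial$(M,1/2)$ variables, independent of $J$. By Lemma A.2, the first term on the right is at least $Hw/26=3W$ with probability at least $1/24$. Therefore
$$\mathbb EZ_b\ge W\Big(\frac1{24}-\Pr[G_b>W]-\Pr[G_{b+M}>W]\Big).$$
Sum over the $N-M\ge N/2$ values of $b$ and apply (4):
$$\frac{MA}4\ge W\Big(\frac N{96}-\frac{4A}n\Big).$$
Since $4W/n\le M/4$, the claim follows. ∎

**Proof of Theorem 5.1.** Take $N=\lfloor\theta T/d\rfloor$, where $\theta=1/64$ in cases (i) and (ii), and $\theta=\min\{1/64,\ \kappa^2/(2^{15}K^6)\}$ in case (iii). For large $C$ we have $N\ge\theta T/(2d)$, and Lemma A.1 supplies the stability assumption of Lemma 3.1.

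Since $w=\Theta(1+\Delta T/d)$,
$$M=O\Big(\log K+\frac{(\Delta T/d)^2}{\log K}\Big)=O\Big(\big(C^{-1}+c^2\big)\frac Td\Big).$$
So $N\ge2M$ when $C$ is large and $c$ is small. Also $Nn\ge\theta T/32$, and
$$\frac WM\ge\frac n{312}\min\Big\{1,\frac{\log K}w\Big\}=\Omega\Big(n\min\Big\{1,\frac{d\log K}{\Delta T}\Big\}\Big).$$
Lemmas 5.2 and 5.3 now give $\mathcal R_{adv}(T)=\Omega(\theta\min\{T,\ d\log K/\Delta\})$. ∎

In both corollaries below, constants are again universal except in case (iii).

**Corollary 5.4 (fixed horizon).** *Under the assumptions of Theorem 5.1, let $R=\sup_\Delta\mathcal R_{sto}(T,\Delta)$. Then*
$$\mathcal R_{adv}(T)=\Omega\Big(\min\Big\{T,\ \frac{dT\log K}R\Big\}\Big).$$
*In particular, suppose also that $d\ge\sqrt{KT\log T}$. If the algorithm has stochastic regret $O(\sum_{i:\Delta_i>0}\log T/\Delta_i+d\Delta_{avg})$, then $\mathcal R_{adv}(T)=\Omega(T)$.*

**Proof.** If $\Delta=64R/T$ is in the range of Theorem 5.1, apply the theorem. Otherwise $R=\Omega(\sqrt{dT\log K})$, and $\mathcal R_{adv}(T)\ge R$ suffices. For the last statement, combining the assumed bound with $\mathcal R_{sto}(T,\Delta)\le\Delta T$ gives $R=O(\sqrt{KT\log T}+d)=O(d)$. ∎

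**Corollary 5.5 (anytime algorithms).** *Let $\rho,\beta\ge1$. Suppose that a scheduled FTRL algorithm has $t_0\le\beta d$ and*
$$\mathcal R_{adv}(T)\le\rho\big(\sqrt{KT}+\sqrt{dT\log K}\big)\qquad\text{for all }T\ge\beta d.$$
*Let $\Delta\le c/(\rho^2\sqrt\beta)$. Assume that the regularizers are separable and $d\ge CK^{15}/\Delta^2$, or that $d\ge(C\log K/\Delta^2)^{2K}$, or that (iii) holds. Then for every $T\ge d\log K/\Delta^2$,*
$$\mathcal R_{sto}(T,\Delta)\ge\frac{c\,d\log K}{\rho^2\Delta}.$$

**Proof.** Let $c_0\le1$ and $C_0$ be the constants of Theorem 5.1. The assumed regret bound is at most $C'\rho\sqrt{dT\log K}$. Here $C'=2$ in the first two cases, and $C'\ge2$ depends on $K$ in the third. Put
$$\gamma=\frac{c_0}{2C'\rho},\qquad T_1=\Big\lfloor\frac{\gamma^2d\log K}{\Delta^2}\Big\rfloor.$$

For small $c$, we have $T_1\ge\max\{2\beta d,\ C_0d\log K,\ d\log K/\Delta\}$. Also $\Delta\le c_0\sqrt{d\log K/T_1}$. Since $T_1\le d\log K/\Delta^2$, the first two assumptions imply (i) and (ii), respectively, at horizon $T_1$. So Theorem 5.1 applies at this horizon. Its conclusion fails, because
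$$\mathcal R_{adv}(T_1)\le\frac{c_0d\log K}{2\Delta}<c_0\min\Big\{T_1,\frac{d\log K}\Delta\Big\}.$$
Hence $\mathcal R_{sto}(T,\Delta)\ge\mathcal R_{sto}(T_1,\Delta)>\Delta T_1/64\ge\gamma^2d\log K/(128\Delta)$. ∎

**Remark.** Case (ii) uses only (F1)–(F3). It therefore also covers Follow-the-Perturbed-Leader with i.i.d. continuous perturbations whose laws are fixed in advance, provided that the estimator uses the exact playing probabilities.

## 6 Matching upper bounds

The trade-off of Corollary 5.4 is attained by EXP3, which is scheduled FTRL with $F_t(p)=\eta^{-1}\sum_ip_i\log p_i$ and $\lambda_t=0$. The stability argument below is due to Cesa-Bianchi et al. (2019) and Thune et al. (2019).

**Proposition 6.1.** *Let $d\ge\sqrt{KT}$ and $6d\log K\le R\le\sqrt{dT\log K}$. With $\eta=\log K/R$, EXP3 has regret $O(R)$ on every stochastic instance, and $\mathcal R_{adv}(T)=O(dT\log K/R)$.*

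**Proof.** We have $e\eta\le1/(d+1)$. We show by induction that, coordinatewise,
$$p_{t+1}\le p_t/(1-e\eta)\le(1+1/d)p_t.$$
This is trivial for $t\le d$. For $t>d$, the earlier steps give $p_t\le e\,p_{t-d}$. The normalizer of the next update is then at least $1-\eta\langle p_t,\hat\ell_{t-d}\rangle\ge1-e\eta$, as required.

The distribution $p_{t+d}$ is exponential weights on $\hat\ell_1,\dots,\hat\ell_{t-1}$. The standard second-order bound gives, for every arm $i$,
$$\mathbb E\sum_{t=1}^T\big(\langle p_{t+d},\ell_t\rangle-\ell_t(i)\big)\le\frac{\log K}\eta+\frac\eta2\,\mathbb E\sum_{t,j}\frac{p_{t+d}(j)}{p_t(j)}\le R+\frac{e\eta KT}2=O(R).$$

It remains to add $\mathbb E\sum_t\langle p_t-p_{t+d},\ell_t\rangle$. For stochastic losses this sum telescopes to at most $d\Delta_{avg}\le R$. For arbitrary losses, $p_t\ge(1-e\eta d)p_{t+d}$ bounds it by $e\eta dT$. Finally, $R\le dT\log K/R$. ∎

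For Corollary 5.5, the published FTRL bound is too large by a factor of $K/\log^2K$. A sharper treatment of its entropy term closes the gap.

**Theorem 6.2.** *Under a fixed delay $d$ and with a unique best arm $i^*$, the algorithm of Masoudian et al. (2022) has stochastic regret*
$$O\Big(\sum_{i\ne i^*}\frac{\log T}{\Delta_i}+\frac{d\log K}{\Delta_{min}}+dK^{1/3}\log K\Big),\qquad \Delta_{min}=\min_{i\ne i^*}\Delta_i.$$

The last term is dominated by the second when $\Delta_{min}\le K^{-1/3}$. By their Theorem 1, the same algorithm has adversarial regret $O(\sqrt{KT}+\sqrt{dT\log K}+dK^{1/3}\log K)$. It thus meets the adversarial assumption of Corollary 5.5 with $\rho=O(1)$ and $\beta=K^{2/3}\log K$.

**Proof.** Let $\mathcal R=\mathbb E\sum_{t,i}p_t(i)\Delta_i$, and let $\mathrm{Ent}$ denote Shannon entropy. We use the inequality that Masoudian et al. (2022, Section 5.1) prove just before their self-bounding step. Under a fixed delay, at most one observation arrives per round, so their term $B$ vanishes. Their learning rates satisfy $\eta_t\le t^{-1/2}$ and $\gamma_t\le\sqrt{\log K/(dt)}$. The inequality becomes
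$$\mathcal R\le C\,\mathbb E\sum_{t=1}^T\Big[\sum_{i\ne i^*}\sqrt{\frac{p_t(i)}t}+\sqrt{\frac d{t\log K}}\,\mathrm{Ent}(p_t)\Big]+C\big(K+dK^{1/3}\log K\big)$$
for a universal $C$.

Write $\mathcal R=2\mathcal R-\mathcal R$, and subtract half of $\mathcal R$ from each of the two sums. For the first sum,
$$2C\sqrt{p_t(i)/t}-\tfrac12p_t(i)\Delta_i\le\frac{2C^2}{t\Delta_i},$$
which gives the logarithmic term.

For the second, put $g=2C\sqrt{d/\log K}$. The Gibbs variational formula gives
$$\frac g{\sqrt t}\mathrm{Ent}(p_t)-\frac12\sum_ip_t(i)\Delta_i\le\frac g{\sqrt t}\log\Big(1+Ke^{-\Delta_{min}\sqrt t/(2g)}\Big).$$
The right side decreases in $t$, so its sum is at most its integral over $(0,\infty)$. That integral equals
$$\frac{4g^2}{\Delta_{min}}\int_0^\infty\log(1+Ke^{-v})\,dv=O\Big(\frac{g^2\log^2K}{\Delta_{min}}\Big)=O\Big(\frac{d\log K}{\Delta_{min}}\Big).\qquad∎$$

## 7 Discussion

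The inverse-gap delay term of the known FTRL algorithms cannot be removed by a new analysis or by a new symmetric schedule of regularizers. A scheduled algorithm responds to a lead of $\Delta T$ in the same way whether it comes from a true gap or from blocks of correlated losses. If it follows the lead, it can be exploited. If it does not, it is slow on stochastic data.

Regularizers that depend on the observed losses are outside our theorem. Some restriction is necessary, since arbitrary history-dependent regularizers can imitate any algorithm. Whether a single loss-dependent learning rate suffices for optimality is not settled here. We also do not treat arm-dependent regularizers, other loss estimators, or small delays without strong convexity. The powers of $K$ in the delay thresholds have not been optimized.

## References

- M. Braverman, J. Mao, J. Schneider and S. M. Weinberg. Selling to a no-regret buyer. EC, 2018.
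- N. Cesa-Bianchi, C. Gentile and Y. Mansour. Delay and cooperation in nonstochastic bandits. JMLR, 2019.
- J. Durmann and A. Kleber. Mean-based algorithms: A lower bound and regret. arXiv:2606.04931, 2026.
- A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. NeurIPS, 2020.
- E. Gofer and Y. Mansour. Lower bounds on individual sequence regret. Machine Learning, 2016.
- C. Guzmán, N. Mehta and A. Mortazavi. Best-case lower bounds in online learning. NeurIPS, 2021.
- T. Lancewicki, S. Segal, T. Koren and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. ICML, 2021.
- S. Masoudian, J. Zimmert and Y. Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback. NeurIPS, 2022. arXiv:2206.14906.
- S. Masoudian, J. Zimmert and Y. Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback with robustness to excessive delays. NeurIPS, 2024. arXiv:2308.10675.
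- J. Mourtada and S. Gaïffas. On the optimality of the Hedge algorithm in the stochastic regime. JMLR, 2019.
- O. Schlisselberg, T. Lancewicki, P. Auer and Y. Mansour. Improved best-of-both-worlds regret for bandits with delayed feedback. arXiv:2505.24193, 2025.
- T. S. Thune, N. Cesa-Bianchi and Y. Seldin. Nonstochastic multiarmed bandits with unrestricted delays. NeurIPS, 2019.
- M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. IEEE Transactions on Information Theory, 2002.
- J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. AISTATS, 2020.

## A General lemmas

**Lemma A.1.** *Fix $t\in(T/2,T]$ and draw $U$ uniformly from $[0,H]^K$. In cases (i) and (ii) of Theorem 5.1, with $C$ large enough, round $t$ is stable with probability at least $1/2$. In case (iii) it is always stable, provided that $Nn\le\kappa^2T/(2^{15}K^6)$.*

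**Proof.** We drop the index $t$, and use $m\le8K^{3/2}\sqrt T$ and $H\ge d/32$.

*Case (i).* Let $\psi'$ be the right derivative of $\psi$, and let $a,a'\in(0,1)$ and $i\ne j$. If $f(x)_i>a$ and $f(x)_j<a'$, then moving a little mass from $i$ to $j$ cannot improve the objective. By convexity,
$$x_i-x_j\le\psi'(a')-\psi'(a).\tag{5}$$
The reverse inequality holds if $f(x)_i<a$ and $f(x)_j>a'$.

Suppose that stability fails at $x\in\mathcal X_U$ and $y$. From $f(x)$ to $f(y)$, some coordinate $i$ moves by more than $1/(16K)$. Some other coordinate $j$ then moves in the opposite direction by more than $1/(16K^2)$. So coordinate $i$ strictly crosses a multiple $a$ of $1/(16K)$, and coordinate $j$ strictly crosses a multiple $a'$ of $1/(16K^2)$.

By (5) and its reverse, $\psi'(a')-\psi'(a)$ lies between $x_i-x_j$ and $y_i-y_j$. It is therefore within $2m$ of $U_i-U_j$ modulo $H$. For fixed $(i,j,a,a')$ this has probability at most $4m/H$, and there are at most $256K^5$ such tuples. The failure probability is at most $2^{18}K^{13/2}\sqrt T/d\le1/2$.

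*Case (ii).* Let $h=64Km$, let $e_i$ be the $i$th unit vector, and define
$$g_i(x)=\frac{\Phi(x+he_i)-\Phi(x)}h\in[0,1],\qquad\delta_i(x)=g_i(x-he_i)-g_i(x)\ge0.$$
By (F2), $g_i(y)\le f(y)_i\le g_i(y-he_i)$ for all $y$, and $g_i$ is $(2/h)$-Lipschitz in $\ell_\infty$. Hence $\|y-x\|_\infty\le m$ implies
$$|f(y)_i-f(x)_i|\le\delta_i(x)+\frac1{32K}.$$
Stability can therefore fail only if $\delta_i(x)>1/(32K)$ for some $i$ and some $x\in\mathcal X_U$.

The integral of $\delta_i$ along any line parallel to $e_i$ telescopes to at most $h$. Thus
$$\mathbb E\sum_{x\in\mathcal X_U}\delta_i(x)=H^{-K}\int_{[0,(N+1)H]^K}\delta_i\le\frac{(N+1)^{K-1}h}H.$$
By Markov's inequality and $N+1\le T/d$, the failure probability is at most
$$\frac{32K^2(N+1)^{K-1}h}H\le\frac{2^{19}K^{9/2}T^{K-1/2}}{d^K}\le\frac{2^{19}K^{9/2}}{C^K}\le\frac12.$$

*Case (iii).* Strong convexity makes $f$ Lipschitz in $\ell_2$ with constant $1/(\kappa\sqrt t)$. So $\|y-x\|_\infty\le m$ implies
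$$\|f(y)-f(x)\|_\infty\le\frac{\sqrt{2K}\,m}{\kappa\sqrt T}\le\frac1{16K}.\qquad∎$$

**Lemma A.2.** *Let $\Xi_1,\dots,\Xi_K$ be independent Binomial$(M,1/2)$ variables, and let $J$ be a fixed set of more than $K/2$ arms. With probability at least $1/24$,*
$$\bar\Xi-\min_{i\in J}\Xi_i\ge\frac1{26}\min\{M,\sqrt{M\log K}\}.$$

**Proof.** A sum $X$ of $l$ independent random signs has $\mathbb EX^2=l$ and $\mathbb EX^4\le3l^2$. The Paley–Zygmund inequality and symmetry give $\Pr[X\le-\sqrt l/2]\ge3/32>1/11$.

Let $k=\min\{M,\lceil\log_{11}|J|\rceil\}$, which is at least $1$ because $|J|\ge2$. Split the $M$ trials into $k$ groups of size at least $M/(2k)$. With $s=\sqrt{Mk/32}$, independence of the groups gives
$$\Pr[\Xi_i\le M/2-s]\ge11^{-k}\ge\frac1{11|J|}.$$
Hence some $i\in J$ has $\Xi_i\le M/2-s$ with probability at least $1-e^{-1/11}\ge1/12$.

Condition on the identity of the first such $i$. The other variables remain independent, and each stochastically dominates a Binomial$(M,1/2)$ variable. Their sum is therefore at least $(K-1)M/2$ with probability at least $1/2$. In that event $\bar\Xi-\Xi_i\ge s/2=\sqrt{Mk/128}$.

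Finally, $|J|\ge\max\{2,K/2\}\ge\sqrt K$ gives $k\ge\min\{M,\ (\log K)/5\}$, and $\sqrt{640}<26$. ∎
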